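# The Cost of Finite and Sufficient Clause Enumerators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the clause enumerators of Ishizaka's strategy for model inference. Such a device lists the candidate clauses for a given head, and is required to be finite, sufficient and complete. We fix a finite language, allow no new symbols, and show that one finite and sufficient enumerator is complete for all least Herbrand models. We then determine the price, for languages with a function symbol of arity at least two. The price is a trade-off between the size of the lists and the number of clauses in a program. With sufficient lists of polynomial size, the models of $n$-bit programs need $2^{2^{\Theta(n)}}$ clauses in the worst case. Polynomially many clauses can be guaranteed only with lists of doubly exponential size. If the language has no unary function symbol and sufficiency is dropped, lists of cubic size make $2^{O(n)}$ clauses enough.

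## 1. Introduction

In model inference [10], a machine reads facts about an unknown model and searches for a logic program which has it as the least Herbrand model. Ishizaka [2] proposed to divide this search into two parts. The known positive facts are partitioned, and Plotkin's least generalization [9] of each part is taken as a head. A *clause enumerator* then supplies the bodies for each head. If all the clauses supplied are refuted, the head is rejected as too general and its part is divided again.

Ishizaka justified this test for enumerators which are finite, sufficient and complete for the target [2, Theorems 10 and 11]. He took sufficiency as a necessary assumption, and regarded finiteness as the restrictive one. But a machine does not know its target, so its enumerator has to be chosen in advance. This leads to the following question.

> Can one finite and sufficient enumerator serve for all targets? If so, how many heads must be used when the list of bodies for each head is kept short?

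The two quantities are the two expenses of the strategy. The list is what the machine goes through in order to reject a head. The number of heads bounds from below the number of parts into which it must divide the facts.

We shall show that such an enumerator exists in every finite language (Theorem 4). Our main result is a pair of matching bounds for the second question, in languages with a function symbol of arity at least two, such as the list constructor (Theorem 11). The table gives three cases. Its second column is the worst-case number of clauses for the model of an $n$-bit program, under the best sufficient enumerator.

| Total size of the list for a head of size $h$ | Number of clauses |
|---|---|
| $h^d$, for fixed $d\ge2$ | $2^{2^{\Theta(n)}}$ |
| $4^h$ | $2^{\Theta(n)}$ |
| $2^{2^h}$ | $n^{\Theta(1)}$ |

The lower bounds hold for arbitrary sufficient enumerators, and they count different heads. They are attained by programs with a fixed number of clauses, at most one atom in each body, and no local variables. When there is no unary function symbol, we shall also show that one of the two exponentials in the first row is due to sufficiency (Theorem 12).

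Restricted forms of clauses have been studied from other points of view. Tärnlund [11] showed that binary clauses are computationally complete when auxiliary symbols are available. Janhunen [3] compared classes with short bodies by means of modular translations. Van der Laag and Nienhuys-Cheng [5] studied the existence of locally finite, complete and proper refinement operators. The closest work appears to be that of Cropper and Tourret [1], who ask when a family of clause schemata reduces to a finite one under subsumption, entailment or derivation. In our problem the bound may depend on the head, and a program may be replaced by any program with the same least model. We know of no earlier bound on the size of this replacement.

Two of our tools are borrowed. Splitting a variable according to the symbols of a finite language is used by Lassez and Marriott [6]. The random map in Section 6 follows the idea of Kuznetsov and Tsybakov [4] for writing on a memory with defective cells. For the basic notions of logic programs we refer to [7].

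## 2. Clause Enumerators

Throughout, $L$ is a language with finitely many symbols, including a constant $a$. All programs are finite sets of definite clauses of $L$. We write $B_L$ for the Herbrand base and $M(P)$ for the least Herbrand model of $P$. A clause is *true* in $M$ iff each of its ground instances with the body in $M$ has its head in $M$.

A variable of a clause is *local* iff it does not occur in the head. Clauses are identified up to renaming. When $\theta$ is a substitution for the variables of the head of $C$, the local variables are kept apart in forming $C\theta$.

The *size* $|E|$ of an expression is its number of occurrences of symbols, variables included. We fix a usual binary code for clauses, in prefix notation with the variables numbered in binary. The length of the code of $C$ is denoted by $\|C\|$, so that $|C|\le\|C\|$. For a program, $\|P\|$ is the sum over its clauses.

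A *clause enumerator* $CE$ effectively lists, for each atom $A$, a set $CE(A)$ of clauses with head $A$, in a way that respects renaming. The union of these sets is $CE^*$. The first three notions below are those of [2].

**Definition 1:** An enumerator $CE$ is

1. *finite* iff every $CE(A)$ is finite;
2. *sufficient* iff $CE(A)\theta\subseteq CE(A\theta)$ for all $A$ and all substitutions $\theta$ for the variables of $A$;
3. *complete for $M$* iff $M=M(Q)$ for some program $Q\subseteq CE^*$;
4. *universal* iff it is complete for $M(P)$ for every program $P$.

**Definition 2:** Let $G$ be a non-decreasing function with positive integer values. We say that $CE$ has *cost at most $G$* iff, for every $A$, the sizes of the clauses in $CE(A)$ add up to at most $G(|A|)$. The *blow-up* $b_{CE}(n)$ is the least $b$ with the following property: for every $P$ with $\|P\|\le n$, some $Q\subseteq CE^*$ with at most $b$ clauses satisfies $M(Q)=M(P)$. It is infinite if there is no such $b$.

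Both of our upper bounds use the next lemma.

**Lemma 3:** Let $M=M(P)$. Suppose that each clause of $Q$ is an instance of a clause of $P$, or a ground unit clause belonging to $M$. Suppose also that each ground instance of a clause of $P$ with its body in $M$ is an instance of a clause of $Q$, or has its head in $Q$ as a unit clause. Then $M(Q)=M$.

**Proof:** By the first assumption $Q$ is true in $M$, so $M(Q)\subseteq M$. The second gives $M\subseteq M(Q)$ by induction on derivations from $P$. ■

## 3. A Universal Enumerator

We begin with an example. Suppose that the only function symbols are $[\,]$ and the list constructor. Then the clause

$$reverse([X|Y],Z)\leftarrow reverse(Y,U),\ append(U,[X],Z)$$

may be replaced by its two instances with $Y=[\,]$ and $Y=[V|W]$. By repeating such steps we can make every head either ground or as large as we please. A clause with a ground head can be exchanged for a fact or deleted. Hence an enumerator may postpone a complicated clause until the head is large.

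Let $\lambda$ be a non-decreasing, unbounded, computable function with non-negative integer values. Let $CE_\lambda(A)$ consist of

- the clauses $C\theta$ such that $\|C\|\le\lambda(|A|)$ and $head(C)\theta=A$, and
- the unit clause $A$, if $A$ is ground.

Let $\sigma$ be the number of function symbols of $L$, constants included.

**Theorem 4:** $CE_\lambda$ is finite, sufficient and universal. Its cost is at most $h\mapsto4^{\lambda(h)}h$. If $\lambda(h)\ge n$, then $b_{CE_\lambda}(n)\le n\sigma^h$.

**Proof:** Write $l=\lambda(|A|)$. There are at most $2^{l+1}-2$ clauses $C$ with $\|C\|\le l$. Each gives at most one member of $CE_\lambda(A)$, of size at most $l|A|$. The total size is therefore at most $((2^{l+1}-2)l+1)|A|\le4^l|A|$. Sufficiency holds because a substitution does not decrease the size of an atom, and a ground atom is its only instance.

Let $\|P\|\le n\le\lambda(h)$. As long as some clause has a non-ground head of size less than $h$, choose a variable $V$ of that head. Replace the clause by the $\sigma$ instances in which $V$ becomes a function symbol applied to new variables. This preserves the set of ground instances. Each step adds a non-variable symbol to the head, so a clause of $P$ gives rise to at most $\sigma^h$ clauses.

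The resulting clauses with heads of size at least $h$ belong to $CE_\lambda^*$. The others have ground heads. Replace each of these by its head if the head is in $M(P)$, and delete it otherwise. By Lemma 3 the least model is unchanged. As $P$ has at most $n$ clauses, the bound follows. Since $\lambda$ is unbounded, $CE_\lambda$ is universal. ■

Thus the hypotheses of Ishizaka's theorems can be met for all least Herbrand models at once. Moreover, the number of candidates for a head may grow as slowly as we like.

The heads may also be taken to be least generalizations, as the strategy requires. Delete the clauses which cover nothing. As in [2, Theorem 4], replace every other clause by its instance whose head is the least generalization of the atoms it covers. Sufficiency keeps this instance in $CE_\lambda^*$, and Lemma 3 preserves the model.

The splitting above looks wasteful. In the following two sections we shall show that it cannot be avoided.

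## 4. Programs with a Key

From now on we assume that $L$ has a function symbol $f$ of arity at least two and a predicate symbol $p$ of positive arity. The constants $c,c_0,c_1,\dots$ depend only on $L$ and the code.

Write $[s,t]$ for $f(s,t,a,\dots,a)$, and put $e=[a,a]$. For a term $t$, put

$$0t=[[t,a],a],\qquad 1t=[a,[t,a]].$$

A binary word $w$ acts on $t$ letter by letter and gives a term $wt$. We identify $w$ with the ground term $wa$, so the empty word $\varepsilon$ is $a$. The reverse of $w$ is $w^R$. We use two abbreviations for atoms:

$$q(s,t)=p\big([[s,e],[[t,e],e]],a,\dots,a\big),$$
$$r(s,t,z)=p\big([[s,e],[[t,e],[[z,e],e]]],a,\dots,a\big).$$

We call $s,t,z$ the *components*. No term $0t$ equals a term $1t'$, and no $q$-atom equals an $r$-atom.

**Lemma 5:** Let $\alpha$ be a $q$-atom or an $r$-atom whose components are words.

1. Every occurrence in $\alpha$ of a word of length at least two is a suffix of a component.
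2. The term $J=[e,e]$ does not occur in $\alpha$.

**Proof:** Apart from the suffixes of components, the subterms of $\alpha$ are $a$, the terms $[t,a]$ and $[t,e]$ with $t$ a word, and the terms $[[t,e],s]$ with $t$ a word and $s\ne a$.

A term $[t,a]$ with $t$ a word is never a word. Otherwise it would be $0t'$ for a word $t'$, and $t=[t',a]$ would be a smaller counterexample. In particular $e$ is not a word. Every non-empty word has $a$ as one of its first two arguments. Hence $[[t,e],s]$ is not a word, and $[t,e]$ is a word only when $t=a$, in which case its length is one. This proves (1).

Finally, $J$ is not a word, and it has none of the listed forms, because $e$ is neither $a$, nor a word, nor of the form $[t,e]$. ■

**Definition 6:** For a non-empty word $K$, called the *key*, put

$$F_K=\{q(x,y)\mid y=x^RK\}\ \cup\ \{r(x,y,z)\mid y=x^Rz\},\qquad M_K=B_L\setminus F_K,$$

where $x,y,z$ range over words.

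Thus $M_K$ is the complement of the usual reversal with an accumulator. Taking the complement will make local variables useless.

**Lemma 7:** $M_K=M(P_K)$ for a program $P_K$ with $\|P_K\|\le c_2(|K|+1)$, where $|K|$ is the number of letters of $K$. The number of its clauses is independent of $K$. Each clause has at most one body atom and no local variable.

**Proof:** Take the five clauses

$$q(X,Y)\leftarrow r(X,Y,K),$$
$$r(iX,Y,Z)\leftarrow r(X,Y,iZ),\qquad r(\varepsilon,iY,iZ)\leftarrow r(\varepsilon,Y,Z)\qquad(i=0,1).$$

Consider their heads together with $r(\varepsilon,\varepsilon,\varepsilon)$. None of these six atoms has a repeated variable. So whether a ground atom is an instance of one of them depends only on its symbols down to a fixed depth. The remaining ground atoms are therefore exactly the ground instances of a finite set $U$ of atoms, independent of $K$. We add $U$ as unit clauses.

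Every member of $F_K$ is an instance of one of the six atoms, so $U$ is true in $M_K$. In any ground instance of the five clauses, the head is in $F_K$ iff the body is. Hence $M(P_K)\subseteq M_K$.

Conversely, an atom of $M_K$ which is not an instance of $U$ is the head of such a ground instance, and the body is again in $M_K$. The passage from head to body cannot continue forever. It leads to an $r$-atom, then shortens the first component, and shortens the second once the first is $\varepsilon$. So it ends in an instance of $U$, and the atom is derivable. ■

We next show that the key cannot be removed from a useful clause, however its body is rewritten.

**Definition 8:** Let $u,v$ be words. An atom *reveals $K$ at $(u,v)$* iff, for some words $w,z$, it has one of the forms

1. $r(wX,vY,z)$ with $w^Rz=u^RK$;
2. $r(wY,K^RuX,z)$ or $q(wY,K^RuX)$.

At a given pair $(u,v)$, an atom reveals at most one key.

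**Lemma 9:** Let $C$ be a clause with head $q(uX,vY)$ which is true in $M_K$. Suppose that $C$ has a ground instance in which $X$ and $Y$ are words, and every body atom is in $M_K$ and differs from the head. Then some body atom of $C$ reveals $K$ at $(u,v)$.

**Proof:** Put $\ell=2|C|+|K|$ and $m=2\ell+1$. Let $\tau$ send every local variable to $J$, and let

$$X\tau=0^m1^mv^R,\qquad Y\tau=1^m0^mu^RK.$$

Then $vY\tau=(uX\tau)^RK$, so the head of $C\tau$ is in $F_K$. Since $C$ is true, $B\tau\in F_K$ for some body atom $B$.

By Lemma 5(2), $B$ has no local variable. By Lemma 5(1), it is $q(s_1,s_2)$ or $r(s_1,s_2,s_3)$, where each $s_i$ is $w$, $wX$ or $wY$ for a word $w$ of at most $|C|$ letters. For a $q$-atom put $s_3=K$. In either case

$$s_2\tau=(s_1\tau)^R\,(s_3\tau).\tag{$*$}$$

The word $s_i\tau$ has at most $\ell$ letters if $s_i$ is ground, and between $2m$ and $2m+\ell$ letters otherwise. Comparing lengths in $(*)$, either all three terms are ground, or $s_2$ and exactly one of $s_1,s_3$ are non-ground. The first alternative would give $B\in F_K$, contrary to the hypothesis.

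In the second alternative, each side of $(*)$ consists of a prefix of at most $2\ell$ letters, a block $0^m1^m$ or $1^m0^m$, and a suffix. The letter in place $2\ell+1$ determines the kind of block. The first change of letter after that place determines the length of the prefix. Hence the prefixes, the blocks and the suffixes agree on the two sides. There are three cases.

*(a) $s_1=w$ is ground.* Agreement of the blocks gives $s_2=w_2V$ and $s_3=w_3V$ with the same variable $V$. Agreement of the prefixes gives $w_2=w^Rw_3$. Then $B$ falls in $F_K$ whenever $V$ is a word, contrary to the hypothesis.

*(b) $s_1=wX$, and $s_3=z$ is ground.* The right side of $(*)$ is $v\,1^m0^m\,w^Rz$. Hence $s_2=vY$ and $w^Rz=u^RK$. If $B$ were a $q$-atom, then $z=K$ and $w=u$, so $B$ would be the head, which is excluded. Thus $B$ has form (1).

*(c) $s_1=wY$, and $s_3=z$ is ground.* The right side of $(*)$ is $K^Ru\,0^m1^m\,w^Rz$. Hence $s_2=K^RuX$, and $B$ has form (2). ■

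## 5. The Number of Heads

For words $u,v$ of $h$ letters, the size of $q(uX,vY)$ is $H=c_0+c_1h$.

**Theorem 10:** Let $CE$ have cost at most $G$, and let $h\ge1$. Put

$$N=\begin{cases}G(H)&\text{if $CE$ is sufficient,}\\(2H)^HG(H)&\text{otherwise,}\end{cases}\qquad k=\lceil\log_2N\rceil+1.$$

There is a key $K$ of $k$ letters such that every program $Q\subseteq CE^*$ with $M(Q)=M_K$ has at least $2^{h-1}$ different heads, up to renaming.

**Proof:** Let $u,v\in\{0,1\}^h$. We say that $K$ is *listed at $(u,v)$* iff there are $A$, $\theta$ and $C\in CE(A)$ such that $A\theta=q(uX,vY)$ and some body atom of $C\theta$ reveals $K$ at $(u,v)$.

At most $N$ keys are listed at each pair. If $CE$ is sufficient, all these clauses $C\theta$ belong to the single set $CE(q(uX,vY))$, which contains at most $G(H)$ atoms. In general, $A$ is determined up to renaming by the positions of its variables and by which of those variables coincide. So there are at most $2^HH^H$ choices of $A$. Each has size at most $H$, determines $\theta$, and contributes at most $G(H)$ atoms.

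Since $2^k\ge2N$, some $K\in\{0,1\}^k$ is listed at no more than half of the $4^h$ pairs. Fix this $K$ and a program $Q$ as in the statement. For every pair $(u,v)$ at which $K$ is not listed, consider

$$\alpha_{u,v}=q(u00,v11).$$

Its components have the same length and $K$ is non-empty, so $\alpha_{u,v}\in M_K$. Take the last step of a derivation of $\alpha_{u,v}$ of least height. It is a ground instance of a clause $C\in Q$, whose body atoms are in $M_K$ and differ from $\alpha_{u,v}$. Let $A_{u,v}$ be the head of $C$.

Let $\pi_u$ and $\pi'_v$ be the positions of $X$ and $Y$ in $q(uX,vY)$. We claim that $A_{u,v}$ has a symbol, possibly a variable, at one of these positions.

Suppose not. By Lemma 5(1), each of the words $00$ and $11$ occurs exactly once as a subterm of $\alpha_{u,v}$, namely at $\pi_u$ and at $\pi'_v$. Both occurrences then lie inside the values of variables of $A_{u,v}$. Replacing them by $X$ and $Y$ in those values, we obtain $\theta$ with $A_{u,v}\theta=q(uX,vY)$. The clause $C\theta$ is true in $M_K$, and it has the chosen ground instance with $X=00$ and $Y=11$. By Lemma 9, $K$ is listed at $(u,v)$. This contradiction proves the claim.

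Now the position $\pi_u$ does not exist in $\alpha_{u',v'}$ when $u'\ne u$. Indeed, at the first letter where $u$ and $u'$ differ, the path to $\pi_u$ takes two steps, and in $\alpha_{u',v'}$ the first of them reaches the constant $a$. Hence a head with a symbol at $\pi_u$ can be $A_{u',v'}$ only for $u'=u$. The same argument applies to $\pi'_v$.

So each head serves at most $2^h$ of the unlisted pairs. There are at least $4^h/2$ such pairs, and the theorem follows. ■

Every finite enumerator has cost at most $G$ for some $G$. Hence, by Lemma 7, no finite enumerator allows the number of heads to be bounded in terms of the number of clauses of the target.

We can now state the trade-off. Put $G^{-1}(t)=\min\{h\ge1\mid G(h)\ge t\}$.

**Theorem 11:** Let $L$ have a function symbol of arity at least two and a predicate symbol of positive arity. There is a constant $c$ such that the following hold for every non-decreasing $G$ with $G(h)\ge h^2$.

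1. If $G$ is computable, there is a sufficient and universal enumerator of cost at most $G$ with
$$b_{CE}(n)\le n\cdot2^{\,c\,G^{-1}(2^{4n})}.$$
2. Every sufficient enumerator of cost at most $G$ satisfies, for all $n\ge c$,
$$b_{CE}(n)\ge2^{\,G^{-1}(2^{n/c})/c\,-\,c}.$$

**Proof:** (1) Apply Theorem 4 with $\lambda(h)=\lfloor\frac14\log_2G(h)\rfloor$. Both $4^{\lambda(h)}$ and $h$ are at most $\sqrt{G(h)}$, so the cost is at most $G$. Also $\lambda(h)\ge n$ for $h=G^{-1}(2^{4n})$. It is enough to take $c\ge\log_2\sigma$.

(2) Put $g=G^{-1}(2^{n/c})$. For large $c$ the bound is trivial when $g\le c_0+c_1$. Otherwise let $h\ge1$ be the largest integer with $H=c_0+c_1h<g$. Then $G(H)<2^{n/c}$, so Theorem 10 gives a key of at most $n/c+2$ letters. By Lemma 7,

$$\|P_K\|\le c_2(n/c+3)\le n$$

when $n\ge c\ge4c_2$. Hence $b_{CE}(n)\ge2^{h-1}$. Since $h\ge(g-c_0)/c_1-1$, the bound follows for large $c$. ■

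The table in Section 1 is obtained by substituting its three functions for $G$.

Part (2) can also be read in the other direction. Suppose that a sufficient enumerator of cost at most $G$ has polynomial blow-up. Then $G^{-1}(2^{n/c})=O(\log n)$, and so $G(h)\ge2^{2^{\Omega(h)}}$.

## 6. The Cost of Sufficiency

In Theorem 10, sufficiency forces a single list to contain the candidates of all the more general heads. Without it, an enumerator can spread the clauses over the many generalizations of an atom. We shall see that this saves a whole exponential.

**Theorem 12:** Let $L$ be as in Theorem 11.

1. Every enumerator of polynomial cost, sufficient or not, has $b_{CE}(n)\ge2^{\Omega(n/\log n)}$.
2. If $L$ has no unary function symbol, there is a finite and universal enumerator of cost at most $h^3$ with $b_{CE}(n)\le2^{O(n)}$.

**Proof:** (1) In Theorem 10 we have $k=O(h\log h)$ for $h\ge2$. So we can take $h=\Omega(n/\log n)$ and still have $\|P_K\|\le n$.

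(2) Let $\rho$ be the largest arity of a function symbol, and let $\beta\ge2$ be an integer to be chosen. Consider a clause $C$ with $\|C\|=n$ and head $A$, and put $m=\beta n$. Call a substitution for the variables of $A$ *short* iff its values have total size at most $n+2\rho m$ and no variable occurs twice in them. Up to renaming there are at most $2^{c_3\beta n}$ short substitutions.

Let $\tau$ be a ground substitution for the variables of $A$ which is not short. Its values contain at least $m$ occurrences of non-constant symbols. Choose $m$ of these occurrences so that the parent of a chosen occurrence, if it has one, is also chosen. As there is no unary symbol, they have at least $2m$ children, of which fewer than $m$ are chosen. Mark $m$ children which are not chosen.

For each set $S$ of marks, form $\theta_S$ from $\tau$ as follows. Keep the chosen symbols and the symbols at the marks in $S$, and replace each maximal remaining subterm by a new variable. Every $\theta_S$ is short. The $2^m$ atoms $A\theta_S$ are generalizations of $A\tau$, no two are variants, and each has size greater than $n$. We call such a set of atoms a *bundle* of $C$.

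A bundle is determined by the positions of the marks and by $\theta_S$ for the full set $S$. Hence there are at most $2^{c_4\beta n}$ pairs consisting of a clause with $\|C\|=n$ and one of its bundles.

To each atom in these bundles, taken up to renaming, assign an independent uniformly random word of $n$ bits. Denote this map by $\varphi_n$. The probability that a given bundle of $C$ contains no atom mapped to the code of $C$ is

$$(1-2^{-n})^{2^m}\le\exp(-2^{(\beta-1)n}).$$

Choose $\beta$ so large that $2^{c_4\beta n}\exp(-2^{(\beta-1)n})<1$ for all $n\ge1$. Then for each $n$ there is a map $\varphi_n$ under which every bundle of every such $C$ contains an atom mapped to the code of $C$. Only finitely many objects are involved, so $\varphi_n$ can be found by exhaustive search.

Define $CE(B)$ as follows. For each $n<|B|$, if $\varphi_n(B)$ is defined and is the code of a clause $C$ with $head(C)\theta=B$, list $C\theta$. If $B$ is ground, list also the unit clause $B$. The total size is at most $(|B|-1)^2|B|+|B|\le|B|^3$.

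Finally, let $P$ be a program. For each $C\in P$, put into $Q$

- every $C\theta\in CE^*$ with $\theta$ short, and
- every unit clause $head(C)\tau\in M(P)$ with $\tau$ ground and short.

Consider a ground instance of $C$ with its body in $M(P)$, and let $\tau$ be its substitution for the variables of the head. If $\tau$ is short, the head is a unit clause of $Q$. Otherwise a bundle for $\tau$ contains an atom $head(C)\theta_S$ mapped to the code of $C$. Then $C\theta_S\in Q$, and the given instance is an instance of this clause. By Lemma 3, $M(Q)=M(P)$. Each $C$ contributes $2^{O(\|C\|)}$ clauses, so $Q$ has $2^{O(\|P\|)}$ clauses. ■

Thus, in a language without unary function symbols, the best enumerator of cubic cost has blow-up between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$. The best sufficient one has blow-up $2^{2^{\Theta(n)}}$.

## 7. Concluding Remarks

We have shown that finite and sufficient enumerators lose no least Herbrand model over a finite language. For languages with a function symbol of arity at least two, we have determined how the size of their lists trades against the number of clauses. Sufficiency is the condition used in [2] to show that an atom which is not too general has a true clause in its list. Theorem 12 shows that this guarantee can be as expensive as the bound on the lists itself.

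The fixed language is essential to our examples. With a new predicate symbol, in the sense of predicate invention [8], the key could be stored in a ground unit clause and fetched through a local variable.

The following problems remain.

**(1) Unary function symbols**

Theorem 4 holds when all function symbols have arity at most one, but our lower bound does not cover this case. The trade-off there may depend on the number of function symbols and on the arities of the predicates.

**(2) Enumerators which are not sufficient**

The exponents in Theorem 12 differ by a factor of $\log n$. The loss in the lower bound comes from counting heads with repeated variables. We do not know whether an enumerator can exploit such heads for all targets.

**(3) Finding the heads**

Our upper bounds assert that suitable programs exist in $CE^*$. They say nothing about the number of facts an inference machine needs in order to find one.
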